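# Inconsistency Reasons for Fixed Answer Set Programs: Monadic Programs Are Tractable or Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming (ASP), one set of rules is usually run on many sets of input facts. An *inconsistency reason* (IR), introduced by Redl, names facts whose presence or absence excludes all answer sets. Redl determined the complexity of reasoning about IRs when the program is part of the input. We classify fixed programs individually within the class of *monadic* programs. These are positive disjunctive programs with constraints and without built-ins, whose non-input predicates have arity at most one. For each of them, either consistency is decidable in polynomial time or the program is *universal*: its minimal IRs can reproduce, one to one, the minimal unsatisfiable sets of selector variables of any propositional formula. In the latter case, checking an IR is coNP-complete and checking a minimal IR is $D^P_1$-complete. Deciding whether a fact occurs in a minimal IR, or whether a small IR exists, is then $\Sigma^P_2$-complete, and the least size of an IR is $\Sigma^P_2$-hard to approximate within some polynomial factor. We also show that two fixed programs attain all of Redl's bounds.

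## 1 Introduction

An answer set program describes a search problem by rules and receives an instance as a set of facts [13]. If there is no answer set, one would like to know which facts are responsible. Redl [17] formalized this by *inconsistency reasons* (IRs) and used them to pass conflicts between the components of a HEX-program, that is, a program with external atoms.

His complexity analysis [17, Section 5.2] gives the following results, with $i=1$ for normal programs and $i=2$ for disjunctive and HEX-programs. Checking an IR is $\Pi^P_i$-complete, checking a subset-minimal IR is $D^P_i$-complete, and deciding whether an IR exists is $\Sigma^P_{i+1}$-complete.

The lower bounds construct a new ground program for each instance. IRs, however, are meant for fixed rules and changing facts, and the bounds do not say what happens for a given encoding. We answer this question for all **monadic programs**. This class includes the usual encodings of satisfiability, of graph colouring, and of every constraint satisfaction problem over a fixed finite template.

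Hardness of consistency does not readily give hardness for minimal IRs. A reduction introduces auxiliary facts, and the minimal IRs depend on what happens when any subset of these is removed. Our main result, a **universality theorem**, gives a reduction that controls all subsets at once. It applies to every monadic program whose consistency problem is not polynomial.

The paper proceeds as follows:

- Section 2 fixes notation and states the two algebraic results that we use.
- Section 3 shows that two fixed programs attain Redl's bounds. It then states the universality theorem and the resulting dichotomy.
- Section 4 describes the effect of removing facts by means of finite constraint networks.
- Section 5 gives the reduction.
- Sections 6 and 7 discuss related work and open problems.
- Appendix A contains the proofs.

## 2 Preliminaries

**Programs and inconsistency reasons.** Programs are finite, safe and function-free, and may contain constraints. Each program $P$ has designated *input predicates*, which do not occur in rule heads. A finite set $F$ of ground input atoms is *consistent* if $P$ together with the facts $F$ has an answer set. The *consistency problem* of $P$ is to decide this for a given $F$.

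A *domain* is a finite set $D$ of ground input atoms. A pair $R=(R^+,R^-)$ of disjoint subsets of $D$ is an *IR* if every $F$ with $R^+\subseteq F\subseteq D\setminus R^-$ is inconsistent [17]. Its size is $|R^+|+|R^-|$, and *minimal* refers to componentwise inclusion. We consider five problems for a fixed $P$, each with $D$ as part of the input:

- **Check:** Is a given pair an IR?
- **Exist:** Is there an IR (equivalently, a minimal one)?
- **Min:** Is a given pair a minimal IR?
- **Rel:** Does a given atom occur in some minimal IR?
- **Size:** Is there an IR of at most a given size?

Completeness refers to polynomial-time many-one reductions. The class $D^P_i$ consists of the intersections of a $\Sigma^P_i$ language with a $\Pi^P_i$ language.

**Formulas.** A clause is a disjunction of literals over distinct variables, and $\Box$ is the empty clause. A CNF is *irredundant* if for each of its clauses some assignment falsifies that clause and no other. It is *minimally unsatisfiable* (MU) if it is irredundant and unsatisfiable.

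Every irredundant $\theta$ extends to an MU formula $\theta^+$ on the same variables: for each model of $\theta$, add the clause that excludes just this model.

**Structures.** A finite relational structure is a *core* if all its endomorphisms are automorphisms. Every finite structure is homomorphically equivalent to an induced substructure that is a core. A *polymorphism* is a homomorphism from a finite power of a structure to that structure. A *pp-formula* is built from atoms and equalities by conjunction and existential quantification. A *pp-power* of $\mathbb A$ is a structure on some $A^d$ whose relations are pp-definable in $\mathbb A$.

Let $\mathbb B$ be the structure on $\{0,1\}$ with the eight relations $\{0,1\}^3\setminus\{g\}$, for $g\in\{0,1\}^3$. A *$\mathbb B$-instance* is a finite list of constraints $g(v_1,v_2,v_3)$, each requiring $(v_1,v_2,v_3)\ne g$. Variables may repeat. All Boolean relations are pp-definable in $\mathbb B$, and its polymorphisms are the projections.

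A *connected MMSNP class* consists of the finite structures, over a finite signature without nullary symbols, that satisfy a sentence
$$\exists M_1\dots M_r\ \bigwedge_j\neg\exists\bar x\,\alpha_j .$$
Here the $M_i$ are unary. Each $\alpha_j$ is a nonempty, equality-free conjunction of signature atoms and possibly negated $M_i$-atoms that cannot be split into two variable-disjoint conjunctions. Such classes are closed under substructures and disjoint unions.

**Fact 1** (Bodirsky, Madelaine and Mottet [5], combined with [4] and [2, Theorem 1.8]). *Every connected MMSNP class is decidable in polynomial time, or consists of the finite structures that map homomorphically to some, possibly infinite, structure with a pp-power homomorphically equivalent to $\mathbb B$.*

This rests on the dichotomy theorem of Bulatov [8] and Zhuk [20].

**Fact 2** (see [2, Theorems 1.1 and 1.4]). *Let $\mathbb V$ be a finite core with no polymorphism satisfying the Siggers identity $f(a,r,e,a)=f(r,a,r,e)$. Then there are $d\geq1$, $S\subseteq V^d$ and a surjection $h\colon S\to\{0,1\}$ such that the $h$-preimage of every Boolean relation is pp-definable in $\mathbb V$ with constants.*

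## 3 Complexity of Inconsistency Reasons for Fixed Programs

### 3.1 Two Worst-Case Programs

Fixing the rules does not lower the worst-case complexity. This follows by standard meta-programming and the saturation technique of [11].

**Proposition 1.** *There are a normal program $P_1$ and a disjunctive program $P_2$ such that, for $P_i$, Check is $\Pi^P_i$-complete, Exist is $\Sigma^P_{i+1}$-complete, and Min is $D^P_i$-complete.*

These two programs are designed for the purpose. In the rest of the paper the program is given to us.

### 3.2 A Dichotomy for Monadic Programs

**Definition 1.** A program is *monadic* if it contains no default negation, built-in atoms or external atoms, and all its non-input predicates have arity at most one.

Disjunction, recursion, constraints, constants and input predicates of any arity are allowed.

IRs depend only on which inputs are consistent. Our results therefore hold for every ASP- or HEX-program that has the same consistent inputs as a monadic program. In particular, each monadic program has a normal counterpart, which guesses the non-input atoms through negation and checks the rules by constraints.

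**Example 1.** Consider the following program, with one constraint for each $c\in\{r,g,b\}$:
$$\begin{aligned}
&\mathit{on}(X)\leftarrow \mathit{start}(X). && r(X)\vee g(X)\vee b(X)\leftarrow \mathit{on}(X).\\
&\mathit{on}(Y)\leftarrow \mathit{on}(X),\mathit{edge}(X,Y). && \leftarrow \mathit{edge}(X,Y),c(X),c(Y).\\
&\mathit{on}(X)\leftarrow \mathit{on}(Y),\mathit{edge}(X,Y).
\end{aligned}$$
An input is inconsistent iff some connected component with a start vertex is not 3-colourable. A gadget enforces nothing on its own unless it has a *start* fact, yet every minimal IR has exactly one such fact. So a fact may be needed in a gadget and become superfluous once gadgets are combined.

A *selector formula* is a CNF $\psi$ with distinguished variables $y_1,\dots,y_m$, where $m\ge1$. A set $M\subseteq\{1,\dots,m\}$ is *blocked* if $\psi\wedge\bigwedge_{i\in M}y_i$ is unsatisfiable.

**Definition 2.** A program is *universal* if from every selector formula one can compute in polynomial time a domain, partitioned as $D=H\cup G_1\cup\dots\cup G_m$ with $|G_1|=\dots=|G_m|>|H|$, such that for all $F\subseteq D$:
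$$F\text{ is inconsistent}\iff H\subseteq F\text{ and }\{i\mid G_i\subseteq F\}\text{ is blocked.}$$

The minimal IRs are then exactly the pairs $(H\cup\bigcup_{i\in M}G_i,\ \emptyset)$ with $M$ a minimal blocked set.

**Theorem 1.** *Every monadic program has a polynomial-time consistency problem or is universal.*

A single universal program can simulate the IRs of all ground normal programs.

**Corollary 1.** *Let $P$ be universal. From a ground normal program $Q$, a domain for $Q$ and a candidate pair $R$, one can compute in polynomial time a domain for $P$ and a pair $R'$ such that $R$ is an IR of $Q$ iff $R'$ is an IR of $P$. The same equivalence holds for minimal IRs.*

Theorem 1 also yields the classification.

**Theorem 2.** *For every monadic program $P$, the following bounds hold.*

| Problem | Consistency is polynomial | Otherwise |
|---|---|---|
| Check, Exist | in PTIME | coNP-complete |
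| Min | in PTIME | $D^P_1$-complete |
| Rel, Size | in NP | $\Sigma^P_2$-complete |

*In the second case there is a $\delta>0$, depending on $P$, such that approximating the least size of an IR within a factor $|D|^\delta$ is $\Sigma^P_2$-hard.*

## 4 From Programs to Networks

In Sections 4 and 5 we fix a monadic program $P$ whose consistency problem is not polynomial. Finite objects that depend only on $P$ are built into the reduction.

We may assume that $P$ has no constants. To remove them, substitute constants of $P$ for any subset of the variables of each rule, in all possible ways. Then move constant arguments into the predicate names. Grounding the result over the remaining constants gives the original ground program up to a renaming of atoms.

Let $k\ge1$ bound the number of variables in a rule.

### 4.1 Gadgets and Their Parts

A *gadget system* consists of a finite set $Z$ of constants, a finite index set $\Lambda$, and a finite set $\Phi_g$ of input atoms for each $g\in\{0,1\}^3$. The constants of $\Phi_g$ are those in $Z$, those in three *blocks* $\{i\}\times\Lambda$ for $i=1,2,3$, and further *private* ones.

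A *network* $N$ is a finite list of constraints $(g,\Psi)(v_1,v_2,v_3)$ with $\Psi\subseteq\Phi_g$. Each constraint contributes a copy of $\Psi$ in which $Z$ is kept, $(i,\lambda)$ becomes $(v_i,\lambda)$, and private constants are fresh. We write $F(N)$ for the union of these copies. A $\mathbb B$-instance is regarded as a network with $\Psi=\Phi_g$ throughout.

A *part* of $N$ is a constraint together with one atom of its set $\Psi$. A *subnetwork* arises by deleting parts. Constraints remain in the list even if $\Psi$ becomes empty.

**Lemma 1.** *There is a gadget system with the following properties.*

*(a) A nonempty $\mathbb B$-instance $\theta$ is satisfiable iff $F(\theta)$ is consistent.*

*(b) Join two constants outside $Z$ if they share an atom of $\Phi_g$. In this graph, different blocks have distance greater than $k+1$.*

We fix such a system. By (b), gadgets interact only through a bounded amount of information at each variable, even after parts have been deleted.

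**Lemma 2.** *There is a finite set $\mathcal F$ of finite structures, each with a ternary relation for every symbol $(g,\Psi)$, such that shrinking $\Psi$ can only enlarge the relation, and a nonempty network $N$ has a solution in some member of $\mathcal F$ iff $F(N)$ is consistent.*

We call such networks *solvable*. In particular, solvability depends only on $F(N)$.

### 4.2 Representing Truth Values

For a member $\mathbb V$ of $\mathcal F$, we introduce a *parameter* variable $p_v$ for each $v\in V$. The network $\mathit{Diag}$ consists of all constraints on the parameters that hold in $\mathbb V$ under $p_v\mapsto v$. A *standard solution* is a solution in $\mathbb V$ with these parameter values. *Definable* means pp-definable in $\mathbb V$ with constants, so projections of the set of standard solutions of a network are definable.

Truth values will be represented by disjoint nonempty sets $S_0,S_1\subseteq V^d$. A *register* is a tuple of $d$ distinct non-parameter variables. Its value is *valid* if it lies in $S=S_0\cup S_1$, and a value in $S_b$ has truth value $b$.

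**Lemma 3.** *One can choose $\mathcal F$, $\mathbb V$, $d$, $S_0$ and $S_1$ so that the following hold.*

*(a) A network containing $\mathit{Diag}$ is solvable iff it has a standard solution.*

*(b) For every clause $C$ over $x_1,\dots,x_\ell$ there is a network $I_C$ with disjoint registers $q,q',x_1,\dots,x_\ell$, whose standard solutions project exactly onto the valid tuples with truth values satisfying $\neg q\vee q'\vee C$.*

*(c) A definable subset of $V^d$ that meets both $S_0$ and $S_1$ contains $S$.*

## 5 Simulating Selector Formulas

We first control deletions under the assumption that the registers holding the variables of a formula have valid values. Afterwards we deal with the parts that enforce this assumption.

### 5.1 Wires and Lines

A *wire* is a network with pairwise disjoint distinguished registers: a left end $q$, a right end $q'$, and inputs $x_1,\dots,x_n$. Inputs may be unused.

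A *scenario* $\sigma$ consists of a structure $\mathbb A\in\mathcal F$ and values in $A$ for the parameters. We put $U_\sigma=A^d$. For $a\in U_\sigma^n$, the *behaviour* $W[\sigma,a]\subseteq U_\sigma^2$ is the set of values of $(q,q')$ that extend to a solution of $W$ under $\sigma$ with input $a$. In the standard scenario we write $W[a]$.

The *series product* $WW'$ identifies the right end of $W$ with the left end of $W'$. The *parallel product* identifies the left ends of its factors, and likewise their right ends. In both, inputs and parameters are shared and other variables are kept apart. Behaviours compose under series products and intersect under parallel products. Deleting parts can only enlarge them.

A wire is *passing* if $W[a]\supseteq S_0^2\cup S_1^2$ for all valid $a$. It *leaks* at a valid $a$ if $W[a]$ meets $S_1\times S_0$. It is *sealed* if it leaks at no valid input.

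For a wire without inputs, consider the set of all values, valid or not, that it relates to some left value in $S_1$ in the standard scenario. Among the passing sealed wires without inputs, of which $I_\Box$ is one, choose a wire $J$ for which this set $O$ is inclusion-maximal. Deleting parts cannot shrink $O$, so we may assume that every proper subnetwork of $J$ leaks. Note that $O\cap S_0=\emptyset$.

**Definition 3.** A *branch* for a clause $C$ is a wire $JXJ$, with $X$ passing, that leaks exactly at the valid inputs satisfying $C$, and whose proper subnetworks leak at all valid inputs.

**Lemma 4.**

*(a) If $X$ is passing and $JXJ$ does not leak at a valid $a$, then $(XJ)[a]$ maps $O$ into $O$.*

*(b) Every clause has a branch.*

*(c) Fix a branch $JKJ$ for $\Box$ without inputs. If $B$ is a branch for $C$, then $BKJ$ is a branch for $C$ with more parts than $B$.*

For a nonempty CNF $\theta$, let $\langle\theta\rangle$ be $K$ followed in series by a parallel product of branches, one for each clause of $\theta$. Any choice of branches is allowed. A *line* is a wire $J\langle\theta_1\rangle\cdots\langle\theta_r\rangle$. A piece of it is *intact* in a subnetwork if it has lost no part.

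**Lemma 5.** *A subnetwork of a line is sealed iff the initial $J$ and the leading $K$ of each $\langle\theta_i\rangle$ are intact and, for each $i$, the clauses of $\theta_i$ with intact branches form an unsatisfiable formula.*

### 5.2 Masks

Enforcing validity of the inputs takes further parts. Which of them are needed depends on how a line behaves on invalid inputs, and this might be hard to decide. We therefore surround the formula by a *mask*, which makes that behaviour independent of the formula whenever the line is sealed.

A *segment* is a nonempty series product of wires $\langle\theta\rangle$ in which every $\theta$ is MU.

**Lemma 6.** *There is a constant $\kappa$ and, for each $n\ge\kappa$, a segment $E_n$ with $n$ inputs, computable in time polynomial in $n$, such that the following hold in every scenario $\sigma$.*

*(a) A finite automaton, independent of $n$, computes $E_n[\sigma,a]$ from the word $a\in U_\sigma^n$.*

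*(b) If segments $Y,Y'$ with $n$ inputs satisfy $Y[\sigma,a]\subseteq Y'[\sigma,a]$, then $(E_nYE_n)[\sigma,a]=(E_nY'E_n)[\sigma,a]$.*

To apply (b) to a formula with redundant clauses, we make the formula locally irredundant. Fix $c\ge2$ with $c\ge|U_\sigma|^2$ for all $\sigma$.

**Lemma 7.** *There is a fixed MU formula $\mu$ with the following property. From a selector formula one can compute in polynomial time a CNF $\varphi$, partitioned as $\varphi_0\cup\dots\cup\varphi_m$, with at most three literals per clause and no variable in common with $\mu$, such that:*

*(a) a set $\varphi'\subseteq\varphi$ is unsatisfiable iff $\varphi_0\subseteq\varphi'$ and $\{i\ge1\mid\varphi_i\subseteq\varphi'\}$ is blocked;*

*(b) $\varphi_1,\dots,\varphi_m$ are nonempty and equal up to renaming variables;*

*(c) every set of at most $c$ clauses of $\varphi\cup\mu$ is irredundant.*

Take $n\ge\kappa$ inputs that list the variables of $\mu$ and then those of $\varphi$, padding with unused inputs if necessary. Define the lines
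$$L_\varphi=JE_n\langle\varphi\rangle E_n,\qquad L_\mu=JE_n\langle\mu\rangle E_n .$$

**Lemma 8.** *Every sealed subnetwork of $L_\varphi$ has the same behaviour as $L_\mu$, in every scenario and at every input, valid or not.*

### 5.3 The Reduction

Replacing one end of $I_\Box$ by the parameters of a suitable valid value gives networks whose standard solutions define $S_1$, $S_0$ and $S$. The *frame* $\Gamma$ consists of $\mathit{Diag}$ and copies of these networks that require $q\in S_1$, $q'\in S_0$ and $x_1,\dots,x_n\in S$. By Lemma 3(a), every wire $W$ with $n$ inputs satisfies
$$\Gamma\cup W\text{ is unsolvable}\iff W\text{ is sealed.}\tag{1}$$

The reduction computes a minimal subnetwork $\Gamma'$ of $\Gamma$ such that $\Gamma'\cup L_\mu$ is unsolvable. The automata of Lemma 6 make this possible in polynomial time. By Lemma 8, the same $\Gamma'$ is minimal for every sealed subnetwork of $L_\varphi$.

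The output is $D=F(\Gamma'\cup L_\varphi)$. The set $G_i$ comes from the branches for $\varphi_i$, and $H$ comes from all other parts.

## 6 Discussion and Related Work

**Related work on inconsistency in ASP.** The notion of an IR and the bounds for varying programs are due to Redl [17]. Alviano, Faber and Woltran [1] had earlier located the closely related super-coherence problem on the second and third levels of the polynomial hierarchy. Truszczyński [18] classifies answer set existence for classes of ground programs defined by rule arities. Theorem 2 instead concerns individual non-ground programs.

**Related work on minimal unsatisfiability.** Papadimitriou and Wolfe [16] proved $D^P_1$-completeness of minimal unsatisfiability, and Cai and Meyer [9] proved it for minimal uncolourability. The first step in the proof of Lemma 7 adapts the construction of [16]. Second-level hardness for selecting subsets of formulas is due to Umans [19] and Liberatore [15]. Ceylan et al. [10] study similar questions about minimal sets of facts for ontology-mediated queries. These lower bounds use encodings chosen for the problem at hand. Theorem 1 covers every monadic program with a non-polynomial consistency problem and preserves the whole family of minimal sets.

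**Related work on dichotomies.** Monadic programs correspond to the logic MMSNP of Feder and Vardi [12]; see [3]. The dichotomy for consistency, and hence the first row of Theorem 2, follows from [12, 14, 8, 20] or from [5]. Lemma 2 is in the spirit of the Feder–Vardi translation to finite templates, but it also accounts for deleted facts.

Some restriction on programs is necessary. With inequality, or with non-input predicates of arbitrary arity, every NP problem is polynomially equivalent to the consistency problem of a positive program [12]. By Ladner's theorem, the dichotomy then already fails for Check unless PTIME = NP.

**Related work on automata.** Lemma 6 combines Dickson's lemma with the classical fact that an idempotent in the minimal ideal of a finite semigroup determines a group. Part (a) is an instance of the preservation of regularity under polyregular preimages [6]. We include direct proofs of these two points.

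## 7 Conclusion and Outlook

**Summary.** Redl's lower bounds hold for two fixed programs. His coNP and $D^P_1$ bounds hold for every monadic program whose consistency problem is not polynomial. Each such program is universal, which also makes relevance and least size $\Sigma^P_2$-complete.

**Outlook.** When consistency is polynomial, Theorem 2 gives only upper bounds for Rel and Size. We have not classified programs whose consistency problem lies on the second level of the polynomial hierarchy. Finally, the reduction exists for each fixed program, but our use of Dickson's lemma gives no explicit bound on its exponent.

## A Proofs

The proof of Theorem 1 comes last and uses only Lemmas 1–8.

**Proof of Proposition 1.** Let $\chi$ be a CNF with $r$ clauses of three literals each, with repetitions allowed. Its variables are divided into sets $X,Y,Z$, of kinds $x,y,z$ respectively.

Describe the $j$-th clause by the atom $c_\tau(j-1,j,v_1,v_2,v_3)$, where $\tau\in\{x_0,x_1,y_0,y_1,z_0,z_1\}^3$ records the kind and the falsifying value of each $v_l$. Let $\Delta$ consist of these atoms, $\mathit{first}(0)$ and $\mathit{last}(r)$. Put $D=\Delta\cup\{t(v)\mid v\in X\}$.

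Both programs contain the following rules, for all $\tau$ and $l\in\{1,2,3\}$, where $u$ is the kind in $\tau_l$:
$$\begin{aligned}
&\mathit{reach}(I)\leftarrow\mathit{first}(I).\qquad \mathit{reach}(I')\leftarrow\mathit{reach}(I),c_\tau(I,I',V_1,V_2,V_3).\\
&\mathit{go}\leftarrow\mathit{reach}(I),\mathit{last}(I).\qquad \mathit{var}_u(V_l)\leftarrow c_\tau(I,I',V_1,V_2,V_3).\\
&x_1(V)\leftarrow\mathit{var}_x(V),t(V).\qquad x_0(V)\leftarrow\mathit{var}_x(V),\mathit{not}\ t(V).\\
&y_1(V)\leftarrow\mathit{var}_y(V),\mathit{not}\ y_0(V).\qquad y_0(V)\leftarrow\mathit{var}_y(V),\mathit{not}\ y_1(V).\\
&\mathit{bad}\leftarrow c_\tau(I,I',V_1,V_2,V_3),\tau_1(V_1),\tau_2(V_2),\tau_3(V_3).
\end{aligned}$$
Program $P_1$ adds $\leftarrow\mathit{go},\mathit{bad}$ and is used with $Z=\emptyset$. Program $P_2$ adds, for $b\in\{0,1\}$,
$$z_0(V)\vee z_1(V)\leftarrow\mathit{var}_z(V).\qquad z_b(V)\leftarrow\mathit{var}_z(V),\mathit{bad}.\qquad\leftarrow\mathit{go},\mathit{not}\ \mathit{bad}.$$

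Let $F\subseteq D$. If $\Delta\not\subseteq F$, then $\mathit{go}$ cannot be derived and $F$ is consistent. Otherwise, $F$ is inconsistent for $P_i$ iff $\Theta_i$ holds under the assignment to $X$ given by the $t$-atoms, where
$$\Theta_1=\forall Y\,\neg\chi,\qquad \Theta_2=\forall Y\exists Z\,\chi .$$
For $P_2$ this holds because, after guessing $Y$, a minimal model contains $\mathit{bad}$ iff every assignment to $Z$ falsifies $\chi$.

With $X=\emptyset$, the pair $(\Delta,\emptyset)$ is an IR iff $\Theta_i$ holds. In general, an IR exists iff $\exists X\,\Theta_i$ holds. This proves hardness of Check and Exist.

With $X=\{v\}$, the pair $(D,\emptyset)$ is a minimal IR iff $\Theta_i$ is true for $v=1$ and false for $v=0$. Given two independent instances with matrices $\chi'$ and $\chi''$, convert $(\neg v\vee\chi')\wedge(v\vee\chi'')$ to 3-CNF, putting the auxiliary variables into the innermost block. This proves $D^P_i$-hardness of Min.

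The upper bounds follow from [17], since a fixed program has a grounding of polynomial size. ∎

**Proof of Corollary 1.** Consistency of ground normal programs is in NP. Hence we can compute a CNF with a variable $x_a$ for each atom $a$ in the domain of $Q$, such that an assignment to these variables extends to a model iff it describes a consistent input of $Q$. Add selectors and the clauses $\neg y_{a,+}\vee x_a$ and $\neg y_{a,-}\vee\neg x_a$, together with one unused selector to ensure $m\geq1$.

The set $M$ of selectors corresponding to $R$ is blocked iff $R$ is an IR. Its subsets correspond to the pairs below $R$. Apply Definition 2 and take $R'=(H\cup\bigcup_{i\in M}G_i,\emptyset)$. ∎

**Preparation for the remaining proofs.** A *colouring* of a set of constants assigns truth values to all non-input atoms over these constants, including the nullary ones. It is *proper* for $F$ if, together with $F$, it satisfies all ground rule instances over these constants.

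A positive program has an answer set iff it has a model, and input atoms occur only in positive bodies. So an input of a monadic program is consistent iff it has a proper colouring. By safety, constants that occur neither in $F$ nor in $P$ make no difference. Consistency is thus in NP, and subsets of consistent inputs are consistent.

For a constant-free program with at most $k$ variables per rule, we also have:

- **(C1)** A colouring is proper iff, for every set of at most $k$ constants, it is proper for the input atoms over that set.
- **(C2)** Proper colourings pull back along maps of constants that send one input into another.

**Proof of Theorem 2.** Supersets of inconsistent inputs are inconsistent. This has four consequences:

- A pair $(R^+,R^-)$ is an IR iff $R^+$ is inconsistent.
- An IR exists iff $D$ is inconsistent.
- An IR is minimal iff $R^-=\emptyset$ and $R^+\setminus\{a\}$ is consistent for each $a\in R^+$.
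- An atom $a$ occurs in a minimal IR iff some consistent $F\subseteq D$ becomes inconsistent when $a$ is added.

All upper bounds follow. For the lower bounds, $P$ is universal by Theorem 1.

*Check and Exist.* The set $D$ is inconsistent iff $\psi\wedge\bigwedge_i y_i$ is unsatisfiable, which is coNP-hard to decide.

*Min.* Given CNFs $\chi'$ and $\chi''$, let $m=1$ and $\psi=(y_1\to\chi')\wedge(\neg y_1\to\chi'')$. Then $(D,\emptyset)$ is a minimal IR iff $\chi'$ is unsatisfiable and $\chi''$ is satisfiable.

*Rel.* Given $\exists X\forall Y\,\neg\chi$ with $\chi$ in CNF, let $\psi$ consist of $y_1\to\chi$ and of $y_{x,b}\to(x=b)$ for all $x\in X$ and $b\in\{0,1\}$. An atom of $G_1$ occurs in a minimal IR iff some unblocked set becomes blocked when $y_1$ is selected. This means that some partial assignment to $X$ makes $\chi$ unsatisfiable, which is equivalent to the given formula.

*Size.* In Succinct Set Cover, we are given DNFs $\delta_1,\dots,\delta_m$ whose disjunction is a tautology. We seek the least number $\mathit{opt}\ge1$ of them with this property. Umans [19] proved that the decision version is $\Sigma^P_2$-complete, and that for some $\varepsilon>0$ it is $\Sigma^P_2$-hard to approximate $\mathit{opt}$ within $N^\varepsilon$ on instances of size $N$.

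Take $\psi=\bigwedge_i(y_i\to\neg\delta_i)$. The least size of an IR is $|H|+|G_1|\cdot\mathit{opt}$, which proves hardness of Size. This value lies between $|G_1|\cdot\mathit{opt}$ and $2|G_1|\cdot\mathit{opt}$. Since $|D|$ is polynomial in $N$, the approximation bound follows. ∎

**Proof of Lemma 1.** Fix a set $F_0$ of nullary input atoms. Let $\mathcal C$ be the class of finite structures over the other input predicates that have a proper colouring together with $F_0$.

Once the non-input nullary atoms are fixed too, each rule that is not already satisfied forbids an existentially quantified conjunction. Such a conjunction is false iff one of its connected components is false. Distributing these disjunctions expresses $\mathcal C$ as a finite union of connected MMSNP classes. We may assume that none of them contains another.

Since consistency is not polynomial, for some $F_0$ one of these classes, say $\mathcal K$, is not polynomial. For each other class $\mathcal K'$ in the union, choose a structure in $\mathcal K\setminus\mathcal K'$. Let $F_1\in\mathcal K$ be their disjoint union. Then a structure belongs to $\mathcal K$ iff its disjoint union with one or more copies of $F_1$ belongs to $\mathcal C$.

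By Fact 1, $\mathcal K$ consists of the finite structures mapping to some $\mathbb A$ that has a pp-power $\mathbb A'$, a homomorphism $s\colon\mathbb B\to\mathbb A'$, and a homomorphism back. For a coordinate $j$ of $\mathbb A'$, put $\pi(j)=(s(0)_j,s(1)_j)$. Let $Z$ be the set of these pairs with equal entries and $\Lambda$ the set of the others.

In the pp-definition of the relation for $g$, replace coordinate $j$ of argument $i$ by $\pi(j)$ if $\pi(j)\in Z$, and by $(i,\pi(j))$ otherwise. Eliminate equalities involving quantified variables by substitution. Each remaining equality holds under the $s$-images of all seven allowed Boolean triples. In these triples any two arguments take all four pairs of values, so the two sides of the equality are identical. Let $\Phi_g$ consist of the relational atoms of the formula, the set $F_0$, and a private copy of $F_1$. Quantified variables serve as private constants.

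A model of $\theta$ gives, through $s$, a homomorphism from the copies of the pp-definitions to $\mathbb A$. Conversely, such a homomorphism gives a solution of $\theta$ in $\mathbb A'$, and hence in $\mathbb B$. By the choice of $F_1$, this proves (a).

For (b), let $\theta_g$ consist of $g(u_1,u_2,u_3)$ and, for each $i$, a path of $k+1$ equivalences from $v_i$ to $u_i$ through fresh variables. An equivalence between $u$ and $u'$ is expressed by $(1,0,0)(u,u',u')$ and $(0,1,1)(u,u',u')$. Replace $\Phi_g$ by $F(\theta_g)$, where all blocks except those of $v_1,v_2,v_3$ become private. Property (a) is preserved. A path between two of the three remaining blocks must visit the block of every intermediate variable, so its length exceeds $k+1$. ∎

**Proof of Lemma 2.** A *port* is a tuple $(g,\Psi,\chi,i)$, where $\Psi\subseteq\Phi_g$, $\chi$ is a colouring of all constants of the gadget $g$, and $i\in\{1,2,3\}$ selects a block. A *star* is a nonempty set of ports whose colourings agree on their selected blocks, each identified with $\Lambda$. There are finitely many stars.

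Let $\mathcal S$ be a nonempty set of stars in which all colourings agree on $Z$ and on the nullary atoms. Form a coloured input $F_{\mathcal S}$ by taking a coloured copy of $\Psi$ for each port of each star. Identify $Z$ across all copies, and identify the selected blocks within each star.

If this colouring is proper, put a structure with domain $\mathcal S$ into $\mathcal F$. Its relation $(g,\Psi)$ contains $(s_1,s_2,s_3)$ iff there are $\Psi'\supseteq\Psi$ and $\chi$ with $(g,\Psi',\chi,i)\in s_i$ for $i=1,2,3$. Shrinking $\Psi$ can only enlarge this relation.

Suppose $F(N)$ is consistent. Take a proper colouring of all constants of the gadget copies. Assign to each variable the star of ports induced by its occurrences in constraints, and let $\mathcal S$ be the set of these stars. Choose a variable for each star, and an occurrence of that variable for each port of the star. This gives a colour-preserving map from $F_{\mathcal S}$ into $F(N)$. By (C2), $\mathcal S$ yields a member of $\mathcal F$, and our assignment is a solution in it.

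Conversely, suppose $N$ has a solution over $\mathcal S$. Choose witnesses $\Psi'$ and $\chi$ for each constraint. We may enlarge $\Psi$ to $\Psi'$, because subsets of consistent inputs are consistent. The chosen colourings agree on all shared constants, so they combine into a colouring for $F(N)$.

Let $T$ be a set of at most $k$ constants. We map $T$ into $F_{\mathcal S}$ as follows:

- Constants in $Z$ are kept.
- Constants in the block of a variable go to the selected block of its star.
- For each constraint, split its private constants in $T$ into the connected components that they induce in the graph of Lemma 1(b). Each component is adjacent to at most one block $i$; take $i=1$ if there is none. Send the component into the copy for the port $(g,\Psi',\chi,i)$ in the star of the constraint's $i$-th variable.

The constants outside $Z$ in a gadget atom are pairwise adjacent. If the atom's copy lies over $T$, they therefore lie in at most one component and at most one block, and these are adjacent if both occur. Hence every atom of $F(N)$ over $T$ is sent to an atom of $F_{\mathcal S}$. Colours are preserved, so the combined colouring is proper by (C2) and (C1). ∎

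**Proof of Lemma 3.** Viewed as an instance with variables $0$ and $1$, the structure $\mathbb B$ is satisfiable. By Lemmas 1 and 2, it maps to some member of $\mathcal F$. Among these members, choose one that is maximal in the homomorphism preorder and replace it by its core $\mathbb V$. Lemma 2 remains true.

(a) Suppose a network containing $\mathit{Diag}$ has a solution in $\mathbb A\in\mathcal F$. Then $\mathbb V$ maps to $\mathbb A$, so $\mathbb A$ maps to $\mathbb V$ by maximality. The resulting solution in $\mathbb V$ induces an endomorphism on the parameters, which is an automorphism. Composing with its inverse gives a standard solution. The converse is immediate.

(c) The constraints with $\Psi=\Phi_g$ that hold in $\mathbb V$ form a solvable, hence satisfiable, $\mathbb B$-instance. So for these relations there are homomorphisms $s\colon\mathbb B\to\mathbb V$ and $t\colon\mathbb V\to\mathbb B$. A Siggers polymorphism $f$ of $\mathbb V$ would give the Siggers polymorphism $t(f(s(\cdot),\dots,s(\cdot)))$ of $\mathbb B$. No projection satisfies the Siggers identity, so Fact 2 applies.

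Among the triples $(d,S,h)$ with the property in Fact 2, choose $d$ least and then $S$ inclusion-minimal. Put $S_b=h^{-1}(b)$. If a definable set meets both $S_0$ and $S_1$, its intersection with $S$ is another possible choice of $S$, and therefore equals $S$.

(b) No coordinate is constant on $S$, and no two coordinates agree on all of $S$, since otherwise $d$ could be reduced. Take a pp-definition of the required relation. Replace constants by parameters, and eliminate equalities involving quantified variables by substitution.

In this relation, each register ranges over all of $S$. For any two registers, one can be fixed while the other still ranges over all of $S$. Hence no equality between distinct register variables or parameters is implied. The remaining equalities are trivial, and the relational atoms form $I_C$. ∎

**Two properties of wires.**

- **(W1)** Subnetworks, series products and parallel products of passing wires are passing. A series product of passing wires leaks at $a$ if one factor does.
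- **(W2)** If a passing wire $W$ leaks at $a$, then $S_1\times S_0\subseteq W[a]$.

Property (W1) follows from the definitions. For (W2), suppose $b\in S_1$ has a successor in $S_0$. Its successors form a definable set that also contains $b$, so they include $S_0$ by Lemma 3(c). The predecessors of any $b'\in S_0$ then include both $b$ and $b'$, so they include $S_1$.

**Proof of Lemma 4.** (a) Replace the inputs of $JXJ$ by the parameters for $a$. This gives a passing sealed wire without inputs. The set of values that it reaches from $S_1$ is the image of $O$ under $(XJ)[a]$. This set contains $O$ because $JX$ is passing. By maximality, it equals $O$.

(b) The wire $I_C$ forces its ends to be valid, and $J$ is passing and sealed. Hence $JI_CJ$ leaks exactly at the valid inputs satisfying $C$. Choose a minimal subnetwork $X$ of $I_C$ such that $JXJ$ still has this property. Deleting a part of either copy of $J$ causes a leak at every valid input, by (W1).

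Now delete a part of $X$. By minimality, the resulting wire leaks at some valid input $a$ that falsifies $C$. It also leaks at all valid inputs satisfying $C$. By (W2), leaking can be tested on one fixed pair in $S_1\times S_0$, so the set of leaking inputs is definable.

Fix all coordinates of $a$ but one. The leaking values of that coordinate meet both $S_0$ and $S_1$, so they include $S$ by Lemma 3(c). Changing one coordinate at a time, we obtain a leak at every valid input falsifying $C$. Thus $JXJ$ is a branch.

(c) The wire $BKJ$ has the form $JX'J$ with $X'$ passing. It leaks at inputs satisfying $C$ by (W1), and at no others by (a). Every part lies in the factor $B$ or in the final factor $JKJ$. Deleting it therefore causes a leak at every valid input.

It remains to show that $J$ has a part. Otherwise, replace its ends by the parameters for a pair in $S_1\times S_0$, and add $\mathit{Diag}$. This network has the same input atoms as $\mathit{Diag}$ and is therefore solvable. By Lemma 3(a), $J$ leaks, a contradiction. ∎

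**Proof of Lemma 5.** Suppose the conditions hold, and let $a$ be valid. For each $i$, choose a clause of $\theta_i$ that is false at $a$ and has an intact branch $JX_iJ$. The behaviour of the subnetwork at $a$ is contained in that of
$$J(KJ)(X_1J)\cdots(KJ)(X_rJ).$$
By Lemma 4(a), this maps $S_1$ into $O$, which is disjoint from $S_0$. So the subnetwork is sealed.

For the converse, there are three ways in which the conditions can fail.

- The initial $J$ is not intact. Then it leaks, and (W1) applies.
- A valid $a$ satisfies all clauses of some $\theta_i$ that have intact branches. Then all branches for $\theta_i$, intact or not, leak at $a$. Their parallel product leaks by (W2), and (W1) applies.
- A leading $K$ has become a proper subnetwork $K'$. Then $JK'J$ leaks along pairs $(b,u)$, $(u,u')$, $(u',b')$ with $b\in S_1$ and $b'\in S_0$. At a valid input, every branch $JXJ$ admits both $(b,u)$ and $(u',b')$, because $JX$ and $XJ$ are passing. The same holds for $J$ and for parallel products of branches. Hence the two neighbours of $K'$ in the line admit these pairs. All earlier factors admit $(b,b)$ and all later ones admit $(b',b')$, so the subnetwork leaks. ∎

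**Proof of Lemma 6.** For a scenario $\sigma$ and a binary relation $\rho$ on $U_\sigma$, consider the words $a$ such that some segment with $|a|$ inputs has behaviour $\rho$ at $(\sigma,a)$. Inputs can be permuted and unused inputs can be added. Membership therefore depends only on the vector of letter counts, and the resulting set of vectors is upward closed. By Dickson's lemma, it has finitely many minimal elements. Choose a witnessing word and segment for each of them, for all $\sigma$ and $\rho$.

Let $\kappa\ge1$ bound the lengths of these words. Let $Y_*$ be the series product of the chosen segments, each padded to $\kappa$ inputs. Choose $\omega\ge2$ such that $\rho^\omega$ is idempotent for every binary relation $\rho$ on every $U_\sigma$. Define
$$T_n=\prod_{(j_1,\dots,j_\kappa)}Y_*(x_{j_1},\dots,x_{j_\kappa}),\qquad E_n=T_n^{\,\omega}.$$
The series product runs in lexicographic order over all tuples of distinct indices from $\{1,\dots,n\}$. The wire $E_n$ is a segment of size $O(n^\kappa)$.

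(a) For positions $j_1,\dots,j_l$ of $a$, let $\pi(j_1,\dots,j_l)$ be the product of the behaviours of those factors whose tuple begins with these positions. An empty product is the identity. We claim that, for each $\rho$, the statement $\pi(j_1,\dots,j_l)=\rho$ is expressible in monadic second-order logic over the word $a$.

For $l=\kappa$, the value depends only on the letters at these positions and on which positions coincide. For $l<\kappa$, it is the product of $\pi(j_1,\dots,j_l,j)$ over increasing $j$. A formula can guess the partial products, using one set of positions for each relation, and check them at consecutive positions. This proves the claim by downward induction.

For $l=0$, Büchi's theorem [7], that such sentences define regular languages, gives an automaton computing $T_n[\sigma,a]$. This value determines $E_n[\sigma,a]$.

(b) Fix $\sigma$ and $a$. The behaviours at $(\sigma,a)$ of the segments with $n$ inputs form a finite semigroup $\Sigma$. Write $\Sigma^1$ for $\Sigma$ with an identity adjoined. The element $e=E_n[\sigma,a]\in\Sigma$ is idempotent.

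For each $\rho\in\Sigma$, some tuple of distinct positions of $a$ begins by spelling a chosen witnessing word for $\rho$. Hence $\rho$ occurs as a factor of $e$, that is, $e\in\Sigma^1\rho\Sigma^1$.

Let $s\in\Sigma$ and $f=(ese)^\omega$. Since $ef=f$, we have $f\Sigma^1\subseteq e\Sigma^1$. Since $e=ufv$ for some $u,v\in\Sigma^1$, we also have $|e\Sigma^1|\le|f\Sigma^1|$. The two sets are therefore equal, so $e=fw$ for some $w\in\Sigma^1$. As $f$ is idempotent, $fe=e$. But $fe=f$ by the definition of $f$. Thus $(ese)^\omega=e$ for all $s\in\Sigma$.

Let $g\subseteq g'$ be the behaviours of $E_nYE_n$ and $E_nY'E_n$. Then
$$e=g^\omega\subseteq g^{\omega-1}g'\subseteq (g')^{\omega}=e .$$
Multiplying $g^{\omega-1}g'=e$ on the left by $g$ gives $eg'=ge$, that is, $g'=g$. ∎

**Proof of Lemma 7.** Let $C_1,\dots,C_r$ be the clauses of $\psi$. Following [16], take new variables $t_1,\dots,t_r$ and write $T_j=\bigvee_{l\ne j}t_l$. Form the *hard* clauses
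$$C_j\vee T_j,\qquad \neg\ell\vee\neg t_j\vee T_j\quad(\ell\in C_j),\qquad\neg t_j\vee\neg t_l\quad(j<l),$$
and the *soft* clauses $y_i\vee t_1\vee\dots\vee t_r$.

The hard clauses force all $t_j$ to be false, and they then reduce to $\psi$. Together with the soft clauses indexed by $M$, they are therefore unsatisfiable iff $M$ is blocked.

If one hard clause is omitted, all other hard and soft clauses can be satisfied:

- For the first kind, make $t_j$ the only true $t$-variable and falsify $C_j$.
- For the second kind, make $t_j$ the only true $t$-variable and $\ell$ the only true literal of $C_j$.
- For the third kind, make $t_j$ and $t_l$ the only true $t$-variables.

Next replace each hard or soft clause $\ell_1\vee\dots\vee\ell_p$ by a *chain* of $N=\max(p,c+1)$ clauses
$$\neg w_{j-1}\vee w_j\vee\ell_j\qquad(1\le j\le N).$$
Each chain has its own variables $w_j$. We omit $\neg w_0$, $w_N$, and $\ell_j$ for $j>p$. Let $\varphi_0$ consist of the hard chains, and let $\varphi_i$ be the $i$-th soft chain. Let $\mu$ be a separate chain for the empty clause. It is MU, and (b) is clear.

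Making exactly $w_1,\dots,w_{j-1}$ true satisfies every clause of a chain except possibly the $j$-th. That clause then holds iff $\ell_j$ is present and true. A complete chain implies the original clause, so it can be satisfied through its own variables iff that clause is true. An incomplete chain can always be satisfied in this way. This proves (a).

A set of at most $c$ clauses contains no complete chain. To falsify just one of its clauses, say the $j$-th of some chain, use the assignment above and falsify $\ell_j$ if it is present. Satisfy the other chains through their own variables. This proves (c). ∎

**Proof of Lemma 8.** All formulas used in $E_n$ are MU. By Lemma 5, a sealed subnetwork of $L_\varphi$ therefore has the form $JE_nWE_n$. Here $W$ is a subnetwork of $\langle\varphi\rangle$ in which the leading $K$ and the branches of some MU formula $\varphi'\subseteq\varphi$ are intact.

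Fix $\sigma$ and $a$, and identify each wire with its behaviour at $(\sigma,a)$. The intersection of the branch relations for $\varphi\cup\mu$ is already attained by at most $|U_\sigma|^2\le c$ of them, since one branch suffices to exclude each missing pair. Let $\theta$ be a nonempty set of at most $c$ clauses attaining it.

By Lemma 7(c), $\theta$ is irredundant, so $\theta^+$ is MU. Keeping the given branches for the clauses of $\theta$, we obtain
$$\langle\theta^+\rangle\subseteq\langle\mu\rangle,\qquad\langle\theta^+\rangle\subseteq\langle\varphi\rangle\subseteq W\subseteq\langle\varphi'\rangle .$$
The wires $\langle\theta^+\rangle$, $\langle\mu\rangle$ and $\langle\varphi'\rangle$ are segments. Lemma 6(b) gives
$$E_n\langle\mu\rangle E_n=E_n\langle\theta^+\rangle E_n=E_n\langle\varphi'\rangle E_n .$$
The relation $E_nWE_n$ lies between the last two, so it equals all three. Composing with $J$ proves the claim. ∎

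**Proof of Theorem 1.** Suppose consistency for $P$ is not polynomial, and use the construction of Section 5.3.

For $\varphi$ and $\mu$, use one fixed branch for each sign pattern of at most three literals. Let $z$ be the number of parts of $\Gamma'\cup L_\varphi$ outside the branches for $\varphi_1,\dots,\varphi_m$. In each of these $m$ formulas, extend one corresponding branch by $(KJ)^{z+1}$. Lemma 4(c) permits this, and it changes neither $\Gamma'$ nor $z$.

*Running time.* The lines have polynomial size. The line $L_\mu$ is sealed by Lemma 5, so $\Gamma\cup L_\mu$ is unsolvable by (1). Go through the parts of $\Gamma$, deleting each one if unsolvability is preserved. Since deletions preserve solvability, the result $\Gamma'$ is minimal.

To test solvability at each step, try the constantly many scenarios and values of $q,q'$. For each choice, check the remaining constraints of $\mathit{Diag}$ and of the two end networks. The remaining network at $x_i$ has constant size and permits a set $U_i$ of values. It remains to decide whether $L_\mu$ admits the chosen ends at some word in $U_1\times\dots\times U_n$.

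The formula $\mu$ uses a fixed initial list of inputs. By Lemma 6(a), the words at which $L_\mu$ admits these ends are therefore recognized by a fixed finite automaton. Computing its reachable states position by position answers the question in polynomial time.

*Unsolvable subnetworks.* Let $\Gamma''$ be a subnetwork of $\Gamma'$ and $L'$ a subnetwork of $L_\varphi$. If $L'$ leaks, then $\Gamma''\cup L'$ is solvable by (1). If $L'$ is sealed, Lemma 8 shows that $\Gamma''\cup L'$ is solvable iff $\Gamma''\cup L_\mu$ is, which holds iff $\Gamma''\ne\Gamma'$.

By Lemmas 5 and 7(a), a subnetwork of $\Gamma'\cup L_\varphi$ is therefore unsolvable iff both of the following hold:

- It retains all $z$ parts outside the branches for $\varphi_1,\dots,\varphi_m$.
- The indices $i\geq1$ for which all branches of $\varphi_i$ are intact form a blocked set.

*Different parts give different atoms.* By Lemma 2, if deleting a part changes the solvability of a network, then no other part of that network gives the same atom. By the minimality of $\Gamma'$, this settles pairs of parts within $\Gamma'$.

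Now let $f$ be a part of $L_\varphi$, and let $f'$ be any other part of $\Gamma\cup L_\varphi$. Choose a nonempty $\theta\subseteq\varphi$ with at most two clauses that includes every clause of $\varphi$ whose branch contains $f$ or $f'$. It is irredundant by Lemma 7(c). Keeping these branches, form the network
$$\Gamma\cup JE_n\langle\theta^+\rangle E_n .$$
It contains both $f$ and $f'$. By Lemma 5 and (1), it is unsolvable and becomes solvable when $f$ is deleted. So $f$ and $f'$ give different atoms.

*Conclusion.* The subsets of $D=F(\Gamma'\cup L_\varphi)$ correspond one to one to the subnetworks of $\Gamma'\cup L_\varphi$. The sets $H,G_1,\dots,G_m$ partition $D$, and $|H|=z$. By Lemmas 7(b) and 4(c), the sets $G_i$ have a common size greater than $z$. By Lemma 2, the description of the unsolvable subnetworks above is exactly the condition of Definition 2. Hence $P$ is universal. ∎
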